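\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\allowdisplaybreaks

\title{\bf Discrete-time mean-field linear quadratic control beyond the mean-square threshold: the optimal realized cost of a large population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

This paper studies the infinite horizon linear quadratic control of $N$ agents with mean-field coupling and i.i.d.\ multiplicative noise, when the expected cost of the mean-field limit is infinite. The weights are positive definite, the mean dynamics are stabilizable, and the initial states are i.i.d.\ and nondegenerate. Let $r_p$ be the least growth rate in $L^p$ that one uncoupled agent can achieve. If $r_1<1<r_2$, then $r_\alpha=1$ for a unique $\alpha\in(1,2)$, and we prove that the least cost per agent attainable with any fixed probability is $N^{2/\alpha-1+o(1)}$. The lower bound holds for all centralized controls, while the upper bound uses only private information and the population averages. Under an irreducibility condition, automatic for a scalar state, the order is exactly $N^{2/\alpha-1}$. If $r_1>1$, then under irreducibility, an observability condition and a density bound on the noise, no control gives a large population a finite cost. Finally, an example with scalar noise shows that every constant linear closed-loop strategy can be worse than open-loop control by a power of $N$.

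\section{Introduction}

Fix a probability space $(\Omega,\F,\PP)$ carrying independent random vectors $\xi^i$ and $\omega_k^i$, $1\le i\le N$, $k\ge0$. The $\xi^i$ are copies of a square integrable $\xi\in\R^n$ with nonsingular covariance. The $\omega_k^i$ are copies of $\omega=(\omega^1,\dots,\omega^d)'$, which has mean zero and identity covariance. Let $\{\F_k\}$ be a filtration such that the $\xi^i$ and the $\omega_j^i$ with $j<k$ are $\F_k$-measurable, and the noises at time $k$ are independent of $\F_k$. Consider the population
\begin{equation}\label{sys}
\left\{\begin{aligned}
x^i_{k+1}&=Ax^i_k+\bar A\bar x_k+Bu^i_k+\bar B\bar u_k+\sum_{l=1}^d\big(C_lx^i_k+\bar C_l\bar x_k+D_lu^i_k+\bar D_l\bar u_k\big)\omega^{i,l}_k,\\
x^i_0&=\xi^i,\qquad \bar x_k=\frac1N\sum_{i=1}^Nx_k^i,\qquad \bar u_k=\frac1N\sum_{i=1}^Nu_k^i,
\end{aligned}\right.
\end{equation}
with its realized cost per agent
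\begin{equation}\label{cost}
J_N(u)=\sum_{k=0}^\infty\left\{\frac1N\sum_{i=1}^N\left\langle\mathcal Q\binom{x_k^i}{u_k^i},\binom{x_k^i}{u_k^i}\right\rangle+\left\langle\bar{\mathcal Q}\binom{\bar x_k}{\bar u_k},\binom{\bar x_k}{\bar u_k}\right\rangle\right\}.
\end{equation}
Here $x^i_k\in\R^n$, $u^i_k\in\R^m$, all matrices are constant, and $\mathcal Q>0$, $\mathcal Q+\bar{\mathcal Q}>0$. These hypotheses are in force throughout. The admissible set $\mathscr U_{ad}$ consists of all $u$ for which every $u_k^i$ is $\F_k$-measurable. Thus controls may be centralized, nonlinear and randomized, and need not be integrable. No expectation is taken in \eqref{cost}.

\medskip
\noindent{\bf Problem (MF-LQ)$_N$.} Given a confidence level $\delta\in(0,1)$, determine
\begin{equation}
V_N(\delta)=\inf\big\{t:\ \PP(J_N(u)\le t)\ge\delta\ \text{for some }u\in\mathscr U_{ad}\big\}.
\end{equation}

Replacing the averages in \eqref{sys}--\eqref{cost} by expectations gives the mean-field linear quadratic (LQ) problem. In discrete time it was treated by Elliott, Li and Ni \cite{ELN}. Song and Liu \cite{SL} studied its finiteness and its open-loop and closed-loop solvabilities for $d=1$, on a finite horizon and with indefinite weights. They present the model as a description of particle systems, ask how the two solvabilities differ, and list the infinite horizon among their open problems. The infinite horizon theory \cite{NEL,NLZ,ZQF} rests on mean-square stabilizability and algebraic Riccati equations. The same is true of the large population results of Wang and Zhang \cite{WZ}. Recently, Sun, Yuan and Zuo \cite{SYZ} proved in continuous time that open-loop and closed-loop $L^2$-stabilizability of mean-field systems coincide, and Jia, Ni and Wang \cite{JNW} described the optimal mean-square stabilizing rate of a single system through norms.

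This theory ends at the uncertainty threshold of Athans, Ku and Gershwin \cite{AKG}, beyond which every control has infinite expected cost. The divergence can be caused by trajectories so rare that a given population contains none of them. An infinite mean-field value therefore does not tell us whether the population can be regulated, at what cost, or by which controls.

Several earlier ideas bear on these questions. Stable random recursions have power tails \cite{Ke,Go}, and Smith and Bamieh \cite{SB} stressed the consequences for feedback loops. For independent agents under a fixed linear feedback with tail index $\alpha<2$, this suggests a cost of order $N^{2/\alpha-1}$. Ranade and Sahai \cite{RS} found which moments of a scalar system with a random actuator can be stabilized. For uncontrolled globally coupled maps, a special role of the tail index one was discussed heuristically in \cite{TCGPT,VLP}. These works do not optimize over the controls of a coupled population. A central controller sees which agents are becoming large, and it can act on them directly and through the mean field.

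In this paper we determine the order of $V_N(\delta)$ beyond the mean-square threshold. The answer depends on the $L^p$-stabilizing rates $r_p$ of one uncoupled agent (Definition \ref{rate}). Assume that $(A+\bar A,B+\bar B)$ is stabilizable. If $r_2<1$, then $V_N(\delta)$ is bounded for large $N$, as the Riccati theory suggests. We have three main results.
\begin{itemize}
\item[(i)] If $r_1<1<r_2$, the mean-field value is infinite, but every large population has a control with almost surely finite cost. The equation $r_\alpha=1$ has a unique root $\alpha\in(1,2)$, and
\[V_N(\delta)=N^{2/\alpha-1+o(1)}.\]
No further condition on the coefficients or on the noise is needed. Under the irreducibility condition (A2) below, $V_N(\delta)$ has the exact order $N^{2/\alpha-1}$ (Theorem \ref{main}).
\item[(ii)] If $r_1>1$ and the nondegeneracy conditions (A2)--(A4) hold, then $V_N(\delta)=\infty$ for all large $N$ (Theorem \ref{infinite}).
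\item[(iii)] There is a system with $n=2$ and $m=d=1$ for which $V_N(\delta)$ has order $N^{1/3}$, while every constant linear closed-loop strategy costs at least $N^{1/3+\varepsilon}$ with probability tending to one, for a fixed $\varepsilon>0$ (Example \ref{gap}).
\end{itemize}
The lower bounds share one method. We freeze the path of the mean field and cancel it by comparing two agents driven by the same noise. The resulting estimate is then made uniform over all paths that the controller could produce.

Section 2 collects definitions and tools. Section 3 studies the rates $r_p$ and the index $\alpha$. Section 4 finds the order of the realized cost, and Section 5 treats its finiteness. Section 6 gives three examples, and Section 7 lists open problems.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|_p=(\E|Y|^p)^{1/p}$. Positive constants $c,K$ may change from line to line, and never depend on $N$ or on the control. Put $\hat A=A+\bar A$, and define $\hat B,\hat C_l,\hat D_l$ likewise. Put
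\[\bA=A+\sum_lC_l\omega^l,\qquad \bB=B+\sum_lD_l\omega^l,\]
and define $\bar\bA,\bar\bB$ from the barred matrices. Indices on these random matrices show which copy of $\omega$ is used. Splitting $(x^i_k,u_k^i)$ into its average and its deviation gives
\begin{equation}\label{equiv}
cNJ_N(u)\le\sum_{k,i}\big(|x_k^i|^2+|u^i_k|^2\big)\le KNJ_N(u).
\end{equation}
The \emph{local system} is one agent without coupling, with an adapted control $v$:
\begin{equation}\label{loc}
y_{k+1}=\bA_ky_k+\bB_kv_k,\qquad y_0=y.
\end{equation}

\begin{definition}
Problem (MF-LQ)$_N$ is \emph{pathwise finite} if $J_N(u)<\infty$ a.s.\ for some $u\in\mathscr U_{ad}$. A \emph{closed-loop strategy} is a pair $(\Theta,\bar\Theta)$ of constant matrices, independent of $N$, acting by $u_k^i=\Theta x_k^i+\bar\Theta\bar x_k$.
\end{definition}

\begin{definition}\label{rate}
For $p\in[1,2]$, the \emph{$L^p$-stabilizing rate} of \eqref{loc} is
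\[r_p=\lim_{T\to\infty}\Big(\max_{|y|=1}\inf_v\|y_T\|_p\Big)^{1/T}.\]
\end{definition}

\begin{definition}\label{geo}
(i) For a subspace $\mathcal S\subset\R^n$, let $\mathcal K(\mathcal S)$ be the space of $(y,v)\in\mathcal S\times\R^m$ such that $Ay+Bv$ and all $C_ly+D_lv$ lie in $\mathcal S$. We call $\mathcal S$ \emph{controlled invariant} if $\mathcal K(\mathcal S)$ projects onto $\mathcal S$.

(ii) Consider the deterministic system with state $\zeta=(x,\bar x)\in\R^{2n}$ and free input $(u,\bar u)\in\R^{2m}$, whose next state and output are
\begin{equation}\label{det}
\hat\zeta=\big(Ax+\bar A\bar x+Bu+\bar B\bar u,\ \hat A\bar x+\hat B\bar u\big),\quad w=\big(C_lx+\bar C_l\bar x+D_lu+\bar D_l\bar u\big)_{l\le d}\in\R^{n\times d}.
\end{equation}
Let $\mathcal V_j$ be the space of states from which the output can be held at zero for $j$ steps. These spaces decrease from $\mathcal V_0=\R^{2n}$, and for $j\ge2n$ they equal the weakly unobservable subspace $\mathcal V$; see \cite{TSH}.
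\end{definition}

The following assumptions are used only where they are named.

\smallskip
\noindent{\bf(A1)} The pair $(\hat A,\hat B)$ is stabilizable.

\noindent{\bf(A2)} $\dim\mathcal K(\mathcal S)<\dim\mathcal S$ whenever $0<\dim\mathcal S<n$.

\noindent{\bf(A3)} $\mathcal V$ contains no nonzero vector of the form $(x,0)$ or $(0,\bar x)$.

\noindent{\bf(A4)} The variables $\langle\theta,\omega\rangle$, $|\theta|=1$, have uniformly bounded densities.

\begin{remark}
(A2) is void if $n=1$, and it holds for almost all coefficients if $d>m$. Indeed, the pairs of $s$-dimensional spaces $\mathcal S\subset\R^n$ and $\mathcal K\subset\mathcal S\times\R^m$ form a manifold of dimension $s(n-s)+sm$, while $\mathcal K\subset\mathcal K(\mathcal S)$ imposes $(d+1)s(n-s)$ independent linear conditions on the coefficients. (A3) is checked by linear algebra. It says that a displacement of one agent, or of the mean, cannot be kept out of that agent's noise term.
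\end{remark}

\begin{lemma}\label{cited}
Let $Y_1,\dots,Y_N$ be independent real random variables.

(i) \cite{BE} If they are centered and $1\le q\le2$, then $\E|\sum_iY_i|^q\le2\sum_i\E|Y_i|^q$.

(ii) \cite{RV} If their densities are bounded by $K$ and $\sum_ia_i^2=1$, then $\sum_ia_iY_i$ has a density bounded by $\sqrt2K$.
\end{lemma}

\begin{lemma}\label{affine}
Let $\nu$ be a seminorm on $\R^n$ and $Y=b_0+\sum_lb_l\omega^l$ with $b_l\in\R^n$. Then
\begin{equation}\label{dom}
\max_{0\le l\le d}\nu(b_l)\le K\E\nu(Y),\qquad \nu(Y)\le K(1+|\omega|)\E\nu(Y).
\end{equation}
For each $\varepsilon>0$ we have $\|\nu(Y)\|_q\le(1+\varepsilon)\|\nu(Y)\|_p$ whenever $p,q\in[\frac12,2]$ are close enough. All these estimates are uniform in $\nu$ and $Y$.
\end{lemma}
\begin{proof}
The functions $1,\omega^1,\dots,\omega^d$ are linearly independent in $L^1$. So there are bounded functions $f_l$ with $b_l=\E[f_l(\omega)Y]$ for every $Y$, and \eqref{dom} follows. Now normalize $\E\nu(Y)=1$. By \eqref{dom} and dominated convergence, the functions $p\mapsto\E\nu(Y)^p$ are bounded and equicontinuous on $[\frac12,2]$. They are bounded away from zero, since $1\le(\E\nu(Y)^{1/2})^{2/3}(\E\nu(Y)^2)^{1/3}$.
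\end{proof}

\begin{lemma}\label{ball}
Assume (A4), and let $Y\in\R^{2n}$ be an affine function of $(\omega^1_0,\dots,\omega_0^N)$. Then $\PP(|Y|<t\|Y\|_2)\le Kt^{2/3}$ for all $t>0$.
\end{lemma}
\begin{proof}
Passing to a coordinate of largest $L^2$-norm, we may assume that $Y$ is real, $\|Y\|_2=1$ and $t\le\frac18$. Let $s$ be the standard deviation of $Y$. If $s\ge t^{1/3}$, Lemma \ref{cited}(ii) gives the bound $Kt/s$. Otherwise $|\E Y|-t\ge\frac12$, and Chebyshev's inequality gives the bound $4s^2$.
\end{proof}

\section{Stabilizing rates and the critical index}

In this section the Riccati map is replaced by an operator on seminorms. For $p\in[1,2]$ put
\begin{equation}
(\T_p\nu)(y)=\min_{v\in\R^m}\|\nu(\bA y+\bB v)\|_p.
\end{equation}
The operator $\T_p$ maps seminorms to seminorms. It is monotone and positively homogeneous, and hence continuous on the set of norms. The minimizer of least length is a Borel function of $y$. It is orthogonal to the kernel of $v\mapsto\|\nu(\bB v)\|_p$ and satisfies $\|\nu(\bB v)\|_p\le2\|\nu(\bA y)\|_p$, so $|v|\le K|y|$. By dynamic programming,
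\begin{equation}\label{dp}
(\T_p^T\nu)(y)=\min_v\|\nu(y_T)\|_p,
\end{equation}
and the minimum is attained by a feedback for which $\|y_k\|_2+\|v_k\|_2\le K_{T,\nu,p}|y|$ on these $T$ steps.

\begin{lemma}\label{basic}
(i) The limit $r_p$ exists, and it is continuous and nondecreasing in $p\in[1,2]$.

(ii) If $\T_p\nu\ge r\nu$ for a nonzero seminorm $\nu$, then $r_p\ge r$. If $\T_p\nu\le r\nu$ for a norm $\nu$, then $r_p\le r$.

(iii) If $\theta>r_p$, there are controls with $\|y_k\|_p+\|v_k\|_p\le K\theta^k|y|$ for all $k$.
\end{lemma}
\begin{proof}
The numbers $a_T=\max_{|y|=1}(\T_p^T|\cdot|)(y)$ are submultiplicative, so $r_p=\inf_Ta_T^{1/T}$. For $q\ge p$ close to $p$, Lemma \ref{affine} gives $\T_p\le\T_q\le(1+\varepsilon)\T_p$, whence $r_p\le r_q\le(1+\varepsilon)r_p$. Part (ii) follows by iteration. For (iii), choose $T$ with $a_T<\theta^T$ and repeat the optimal $T$-step feedback.
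\end{proof}

The next lemma is a controlled analogue of the extremal norm theorems of Barabanov \cite{Ba} and Protasov \cite{Pr}.

\begin{lemma}\label{ext}
Let $p\in[1,2]$ and $r_p>0$. There is a nonzero seminorm $\nu$ with controlled invariant kernel such that $\T_p\nu\ge r_p\nu$. Under (A2) there is a norm $\nu$ with $\T_p\nu=r_p\nu$.
\end{lemma}
\begin{proof}
For $r>r_p$, iterate the map $W\mapsto(|\cdot|^p+r^{-p}(\T_pW)^p)^{1/p}$ starting from $|\cdot|$. The iterates increase, and they are bounded by Lemma \ref{basic}(iii). Their limit is a norm $W_r$ with
\[(\T_pW_r)^p=r^p\big(W_r^p-|\cdot|^p\big).\]
Put $w_r=\max_{|y|=1}W_r(y)$ and $\nu_r=W_r/w_r$. Lemma \ref{basic}(ii) gives $r_p^p\le r^p(1-w_r^{-p})$, so $w_r\to\infty$ as $r\downarrow r_p$. Along a subsequence, $\nu_r$ converges locally uniformly to a nonzero seminorm $\nu$. For fixed $(y,v)$, pass to the limit in
\[\E\nu_r(\bA y+\bB v)^p\ge r^p\big(\nu_r(y)^p-w_r^{-p}|y|^p\big).\]
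This yields $\T_p\nu\ge r_p\nu$. The seminorms $\T_p^j\nu$ satisfy the same inequality, so their kernels decrease. When two consecutive kernels agree, that kernel is controlled invariant by \eqref{dom}. This proves the first assertion.

Now assume (A2), and suppose that $\mathcal S=\ker\nu\ne\{0\}$. We have $\T_p\nu_r\le r\nu_r$. Choose minimizers at a basis of $\mathcal S$ and extend them to a linear map $G_r:\mathcal S\to\R^m$. By \eqref{dom},
\[\nu_r(Ay+BG_ry)+\sum_l\nu_r(C_ly+D_lG_ry)\le o(1)|y|,\qquad y\in\mathcal S.\]
Any limit of the graphs of $G_r$ in the Grassmannian is then a subspace of $\mathcal K(\mathcal S)$ of dimension $\dim\mathcal S$. This contradicts (A2). Hence $\nu$ is a norm, and $\T_p\nu=r_p\nu$ by continuity.
\end{proof}

We next show that when $r_1<1$, a nearly deterministic evolution of $\nu(y_k)$ can always be improved.

\begin{lemma}\label{mix}
Let $r_1<1$, and let $\nu$ be a seminorm with controlled invariant kernel. There are $T_0\ge1$ and $\varepsilon_0>0$ such that, whenever $\nu(y)=1$ and $p\in[1,2]$, every control satisfies
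\begin{equation}\label{mixeq}
(\T_p^{T_0}\nu)(y)\le1-\varepsilon_0+\|(\nu(y_{T_0})-1)^+\|_p.
\end{equation}
\end{lemma}
\begin{proof}
Split $y$ into a vector of $\ker\nu$ and a vector of length at most $K$. Keep the first part in $\ker\nu$, and apply the optimal feedback for $\T_1^{T_0}|\cdot|$ to the second. For $T_0$ large, the sum of these controls gives a terminal value $Y_1$ of $\nu$ with $\E Y_1\le\frac12$ and $\|Y_1-1\|_2\le K$. Thus
\[\|1-t+tY_1\|_2^2\le1-t+K^2t^2\le(1-\varepsilon_0)^2\]
for a small fixed $t>0$. Mix this control, with weight $t$, and the given one, with weight $1-t$. The resulting terminal value of $\nu$ is at most $1-t+tY_1+(\nu(y_{T_0})-1)^+$. Now use \eqref{dp}.
\end{proof}

\begin{lemma}\label{grow}
Let $\beta\in(1,2)$, and suppose that
\begin{equation}\label{hyp}
r_\beta>1,\qquad\text{or}\qquad r_\beta=1>r_1.
\end{equation}
There are a nonzero seminorm $\nu\le|\cdot|$ and constants $c,K$ with the following property. For every $p\in(\beta,2]$ there is a seminorm $\nu_p$ with $\nu\le\nu_p\le K\nu$ and
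\begin{equation}\label{groweq}
\E\nu_p(\bA y+\bB v)^p\ge\big(1+c(p-\beta)\big)\nu_p(y)^p\qquad\text{for all }y,v.
\end{equation}
\end{lemma}
\begin{proof}
Take $\nu\le|\cdot|$ from Lemma \ref{ext} at the exponent $\beta$. If $r_\beta>1$, let $\nu_p=\nu$.

In the other case, let $\nu(y)=1$, take any control with $\E\nu(y_{T_0})^p<\infty$, and put $M=\nu(y_{T_0})^\beta$. Since $\T_\beta^{T_0}\nu\ge\nu$, we have $\E M\ge1$, and \eqref{mixeq} gives $\E(M-1)^+\ge\varepsilon_0^\beta$. Let $h(x)=x\log x-x+1\ge0$ and $s=p/\beta-1$. The inequality $M^{1+s}\ge M+sM\log M$ and Jensen's inequality give
\[\E M^{1+s}\ge1+s\E h(M)\ge1+s\E h\big(1+(M-1)^+\big)\ge1+s\,h(1+\varepsilon_0^\beta).\]
Hence $(\T_p^{T_0}\nu)^p\ge(1+\gamma)^{T_0}\nu^p$ with $\gamma=c(p-\beta)$ and $c$ independent of $p$. Define
\[\nu_p^p=\sum_{j=0}^{T_0-1}(1+\gamma)^{-j}(\T_p^j\nu)^p.\]
Shifting the index proves \eqref{groweq}. Finally $\T_p^j\nu\le\T_2^j\nu\le K\nu$ for $j<T_0$, because $\T_2^j\nu$ vanishes on $\ker\nu$.
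\end{proof}

Lemmas \ref{basic} and \ref{grow} have the following consequence.

\begin{corollary}\label{index}
If $r_1<1=r_\beta$ for some $\beta\in(1,2)$, then $r_p>1$ for all $p\in(\beta,2]$. In particular, if $r_1<1<r_2$, there is exactly one $\alpha\in(1,2)$ with $r_\alpha=1$. We call it the \emph{critical index}.
\end{corollary}

Under (A2), the critical index comes with a norm that solves
\begin{equation}\label{bell}
\nu(y)^\alpha=\min_v\E\nu(\bA y+\bB v)^\alpha.
\end{equation}
This equation takes the place of the algebraic Riccati equation. A supersolution is enough for the design of controls.

\begin{lemma}\label{weak}
Let $r_1<1$, $\alpha\in(1,2)$, and suppose that $\T_\alpha\nu\le\nu$ for a norm $\nu$. For each $y$ there is a control such that $\|y_k\|_q+\|v_k\|_q$ decays exponentially for every $q\in[1,\alpha)$, and
\[\PP\Big(\sum_k(|y_k|^2+|v_k|^2)>t^2\Big)\le Kt^{-\alpha},\qquad t>0.\]
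\end{lemma}
\begin{proof}
Let $\nu(y)=1$. Repeat the optimal feedback for $\T_\alpha^{T_0}\nu$, with $T_0$ from Lemma \ref{mix}, and put $M_j=\nu(y_{jT_0})$. Then $\|M_1\|_\alpha\le1$, and \eqref{mixeq} gives $\E M_1\le1-\varepsilon_0+\|M_1-1\|_\alpha$. By uniform convexity of $L^\alpha$, the last norm is at most $\varepsilon_0/2$ if $\E M_1$ is close enough to $1$. So $\E M_1\le\theta$ for some $\theta<1$ independent of $y$. By homogeneity,
\[\E[M_{j+1}^\alpha|\F_{jT_0}]\le M_j^\alpha,\qquad \E[M_{j+1}|\F_{jT_0}]\le\theta M_j.\]
Interpolation gives the decay in $L^q$. The maximal inequality gives $\PP(\sup_jM_j>t)\le t^{-\alpha}$.

Let $l\in\mathbb Z$. Once $M$ has entered $(2^l,2^{l+1}]$, the conditional probability that it lies there $j$ steps later is at most $2\theta^j$. The expected number of visits to this interval is therefore at most $K2^{-l\alpha}$. Summing over $2^l<t$ gives
\[\E\sum_jM_j^2\,1_{\{M_j\le t\}}\le Kt^{2-\alpha}.\]
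The sum of $|y_k|^2+|v_k|^2$ over the $j$th block has conditional mean at most $KM_j^2$. The probability in the lemma is thus at most $t^{-\alpha}+Kt^{-2}t^{2-\alpha}$.
\end{proof}

\section{Optimal order of the realized cost}

We begin with a bounded function that grows in expectation under every control.

\begin{lemma}\label{barrier}
Assume \eqref{hyp}, and let $\nu$ be as in Lemma \ref{grow}. There are $c_0,L>0$ such that for every $p\in(\beta,2]$ there is an $L$-Lipschitz function $F:\R^n\to[0,1]$ with $F(y)\ge c_0\min\{\nu(y),1\}^p$ and
\[\E F(\bA y+\bB v)\ge(1+\gamma)F(y)\quad\text{if }\nu(y)\le1,\ v\in\R^m,\qquad\text{where }\gamma=c_0(p-\beta).\]
\end{lemma}
\begin{proof}
Put $f=\nu_p^p+\nu_2^2$. Choose $\sigma_0$, independent of $p$, such that $4f\le\sigma_0^2$ on $\{\nu\le1\}$. With $c$ from \eqref{groweq}, choose $\varepsilon\in(0,\frac12]$ with $(1-\varepsilon)(1+c(2-\beta))\ge1+\frac c2(2-\beta)$.

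Let $Y$ be affine in $\omega$, with $\sigma=\|\nu(Y)\|_2\le\sigma_0$. For large $H$, on $\{f(Y)>H\}$ we have $f(Y)\le K\nu(Y)^2\le K\sigma^2(1+|\omega|)^2$ by \eqref{dom}. Since $\E|\omega|^2<\infty$, we can fix $H\ge1$, independent of $p$ and $Y$, such that $\E[f(Y);f(Y)>H]\le\varepsilon\sigma^2$. Then
\begin{equation}\label{trunc}
\E\min\{f(Y),H\}\ge\E\nu_p(Y)^p+(1-\varepsilon)\E\nu_2(Y)^2.
\end{equation}
Now take $Y=\bA y+\bB v$ with $\nu(y)\le1$. If $\sigma\le\sigma_0$, the right side of \eqref{trunc} is at least $(1+\frac c2(p-\beta))f(y)$. If $\sigma>\sigma_0$, apply \eqref{trunc} to $\sigma_0Y/\sigma$ to get $\E\min\{f(Y),H\}\ge\sigma_0^2/2\ge2f(y)$. So $F=\min\{f/H,1\}$ has the required properties.
\end{proof}

\begin{theorem}\label{lower}
Let $\beta\in(1,2)$ satisfy \eqref{hyp}. There is $c>0$ such that, for every $t>0$,
\begin{equation}
\limsup_{N\to\infty}\ \sup_{u\in\mathscr U_{ad}}\PP\big(J_N(u)\le tN^{2/\beta-1}\big)\le\exp(-ct^{-\beta/2}).
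\end{equation}
\end{theorem}
\begin{proof}
Let $N$ be large, and apply Lemma \ref{barrier} with the first of the parameters
\[p=\beta+\frac1{\log N},\qquad T=\lceil\log^3N\rceil,\qquad s=\Big(\frac N{\log^7N}\Big)^{1/\beta}.\]
Then $(1+\gamma)^{-T}\le e^{-c\log^2N}$, and $a^p\ge a^\beta/e$ for $a\ge1/N$.

For a radius $b>0$, a horizon $T'$ and a number $\eta\ge0$, define
\begin{equation}\label{psi}
\psi_k(y)=\big[F(y/b)-(1+\gamma)^{k-T'}-(T'-k)L\eta\big]^+,\qquad0\le k\le T'.
\end{equation}
Then $0\le\psi_k\le1$ and $\psi_{T'}=0$. For a random vector $e$, Lemma \ref{barrier} gives
\begin{equation}\label{sub}
\E\psi_{k+1}(\bA y+\bB v+e)\ge\psi_k(y)\qquad\text{if }\nu(y)\le b,\ \E|e|\le\eta b.
\end{equation}

Fix $u\in\mathscr U_{ad}$. By \eqref{equiv}, with $\rho=K\sqrt t\,N^{1/\beta}$, the event $\mathcal E=\{J_N(u)\le tN^{2/\beta-1}\}$ is contained in each of the events
\[\mathcal E_k=\big\{|x_j^i|\le\rho\ \text{and}\ |(\bar x_j,\bar u_j)|\le\rho/\sqrt N\ \text{for all }i\le N,\ j\le k\big\}\in\F_k.\]
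We show that many agents reach the level $s$, and then bound the probability that none of them passes $\rho$.

\emph{Step 1: a frozen mean field.} Let $g=(g^x_k,g^u_k)_{k<T}$ be deterministic. Using the actual controls $u_k^i$, define
\[x^{i,g}_{k+1}=\bA_k^ix_k^{i,g}+\bB^i_ku_k^i+\bar\bA^i_kg^x_k+\bar\bB^i_kg_k^u,\qquad x_0^{i,g}=\xi^i.\]
Let $n_g$ be the number of agents with $x_k^{i,g}\notin\mathcal O=\{\nu<2s\}$ for some $k\le T$. Put $\pi_T=1_{\mathcal O}$ and
\[\pi_k(x)=1_{\mathcal O}(x)\sup_v\E\,\pi_{k+1}\big(\bA x+\bB v+\bar\bA g_k^x+\bar\bB g^u_k\big).\]
These functions are lower semicontinuous, by Fatou's lemma. Take \eqref{psi} with $b=4s$, $T'=T$ and $\eta=0$. We claim that
\begin{equation}\label{sym}
(1-\pi_k(x))+(1-\pi_k(\tilde x))\ge\psi_k(x-\tilde x).
\end{equation}
This is clear if $k=T$, or if one of the points is outside $\mathcal O$. Otherwise $\nu(x-\tilde x)<4s$. Drive both points by the same noise, with arbitrary controls $v,\tilde v$. The terms containing $g$ cancel, and the next difference is $\bA(x-\tilde x)+\bB(v-\tilde v)$. So \eqref{sub} proves \eqref{sym} by backward induction.

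The covariance of $\xi$ is nonsingular, so $\nu(\xi^1-\xi^2)>0$ with positive probability. By \eqref{sym},
\[1-\E\pi_0(\xi)\ge\tfrac12\E\psi_0(\xi^1-\xi^2)\ge cs^{-\beta},\]
uniformly in $g$. Let $\chi_k^i$ be the indicator that $x_j^{i,g}\in\mathcal O$ for all $j<k$. Given $\F_k$, the controls are fixed and the noises of different agents are independent. Hence $\prod_i\frac12\big(1+\chi_k^i\pi_k(x_k^{i,g})\big)$ is a supermartingale. Its terminal value is $2^{-n_g}$. Thus $\E2^{-n_g}\le\exp(-c_1\log^7N)$ for some $c_1>0$, and
\begin{equation}\label{count}
\PP(n_g<c_1\log^7N)\le\exp\big(-c_1(1-\log2)\log^7N\big).
\end{equation}

\emph{Step 2: the actual mean field.} Put $\Gamma^i=\prod_{k<T}(1+|\bA^i_k|+|\bar\bA^i_k|+|\bar\bB^i_k|)$, so that $\E\Gamma^i=K_1^T$ for a constant $K_1$. Cover the sequences with $\max_k|g_k|\le\rho$ by a net of mesh $N^{-2}K_1^{-T}$. It can be chosen with $\exp(O(T^2))=\exp(O(\log^6N))$ points. By \eqref{count} and Markov's inequality, outside an event of probability $o(1)$ we have both $n_g\ge c_1\log^7N$ at every point of the net and $\max_i\Gamma^i\le N^2K_1^T$.

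On $\mathcal E$, choose a point $g$ of the net nearest to $(\bar x_k,\bar u_k)_{k<T}$. Subtracting the state equations gives $|x_k^i-x_k^{i,g}|\le N^{-2}K_1^{-T}\Gamma^i\le1$. Let $\tau_i$ be the first $k\le T$ with $\nu(x_k^i)\ge s$, or $\infty$ if there is none. Let $n_*$ be the number of finite $\tau_i$. We have proved that, uniformly in $u$,
\begin{equation}\label{many}
\PP\big(\mathcal E\cap\{n_*<c_1\log^7N\}\big)=o(1).
\end{equation}

\emph{Step 3: from $s$ to $\rho$.} Now take \eqref{psi} with $b=\rho$, $T'=2T$ and $\eta=N^{-1/2}\E(|\bar\bA|+|\bar\bB|)$. For $k\le T$, the two terms subtracted in \eqref{psi} are $o(\log^{-7}N)$. So for large $N$,
\[\psi_k(y)\ge h:=c_2t^{-\beta/2}\log^{-7}N\qquad\text{if }k\le T,\ \nu(y)\ge s,\]
where $c_2$ does not depend on $t$. Consider
\[M_k=1_{\mathcal E_k}\prod_{i:\,\tau_i\le k}\frac{1-\psi_k(x_k^i)}{1-h},\qquad0\le k\le2T.\]
Each factor is at most one at the time it enters the product. On $\mathcal E_k$, inequality \eqref{sub} applies to each agent with $e=\bar\bA^i_k\bar x_k+\bar\bB_k^i\bar u_k$. By conditional independence, $M$ is a supermartingale with $M_0\le1$. Since $M_{2T}=1_{\mathcal E_{2T}}(1-h)^{-n_*}$, we obtain
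\[\PP\big(\mathcal E\cap\{n_*\ge c_1\log^7N\}\big)\le(1-h)^{c_1\log^7N}\le\exp(-c_1c_2t^{-\beta/2}).\]
Together with \eqref{many}, this proves the theorem.
\end{proof}

We turn to the construction of controls. A nonlinear feedback applied to each agent need not average to zero, so it would disturb the mean. We avoid this by superposition. Choose a trajectory of \eqref{loc} from each coordinate vector, with $v_k$ a function of $\omega_0,\dots,\omega_{k-1}$. Let $Z_k\in\R^{(n+m)\times n}$ have the pairs $(y_k,v_k)$ as its columns. We call $Z$ a \emph{response}, and put $\Xi=(\sum_k|Z_k|^2)^{1/2}$.

\begin{theorem}\label{upper}
Assume (A1), and let $Z$ be a response such that $\|Z_k\|_q$ decays exponentially for some $q\in(1,2]$. There is $\vartheta<1$ such that, for all large $N$, some $u\in\mathscr U_{ad}$ satisfies
\begin{equation}\label{decay}
\|x_k^i\|_q+\|u_k^i\|_q\le K\vartheta^k.
\end{equation}
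Here $u_k^i$ depends only on $\xi^i$, the past noises of agent $i$ and the past averages $(\bar x_j,\bar u_j)$. In particular $J_N(u)<\infty$ a.s. If also $\PP(\Xi>t)\le Kt^{-\beta}$ for all $t>0$ and some $\beta\in(1,2)$, then
\begin{equation}\label{tail}
\limsup_{N\to\infty}\PP\big(J_N(u)>tN^{2/\beta-1}\big)\le Kt^{-\beta/2},\qquad t>0.
\end{equation}
\end{theorem}
\begin{proof}
Choose $G$ such that $\hat A+\hat BG$ is stable. Let $Z^i_{k,j}$ be $Z_{k-j}$ evaluated at $\omega^i_j,\dots,\omega^i_{k-1}$. Start from $z_0=\E\xi$ and $\eta_0^i=\xi^i-\E\xi$, and define recursively
\begin{align*}
\binom{y_k^i}{v_k^i}&=\sum_{j=0}^kZ^i_{k,j}\eta_j^i,\qquad e_k=\binom{\bar y_k}{\bar v_k}=\frac1N\sum_i\binom{y_k^i}{v_k^i},\qquad u_k^i=Gz_k+v_k^i,\\
z_{k+1}&=(\hat A+\hat BG)z_k+\bar A\bar y_k+\bar B\bar v_k,\\
\eta^i_{k+1}&=\sum_lb_{k,l}\,\omega_k^{i,l},\qquad b_{k,l}=(\hat C_l+\hat D_lG)z_k+\bar C_l\bar y_k+\bar D_l\bar v_k.
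\end{align*}
Then $y^i_{k+1}=\bA^i_ky^i_k+\bB^i_kv^i_k+\eta^i_{k+1}$, and substitution in \eqref{sys} shows that $x_k^i=z_k+y_k^i$. Since $e_k=(\bar x_k-z_k,\bar u_k-Gz_k)$, the control uses only the stated information.

We have
\[e_k=\frac1N\sum_iZ^i_{k,0}\eta_0^i+\sum_{j<k}\sum_l\Big(\frac1N\sum_iZ^i_{k,j+1}\omega_j^{i,l}\Big)b_{j,l}.\]
Each average here has independent centered terms, and the one in parentheses is independent of $b_{j,l}$. By Lemma \ref{cited}(i), for some $\theta<1$,
\[\|e_k\|_q\le KN^{1/q-1}\Big(\theta^k+\sum_{j<k}\theta^{k-j}(\|z_j\|_q+\|e_j\|_q)\Big),\qquad\|z_k\|_q\le K\theta^k+K\sum_{j<k}\theta^{k-j}\|e_j\|_q.\]
Fix $\theta<\vartheta<\vartheta_1<1$. For large $N$, induction gives $\|e_k\|_q\le KN^{1/q-1}\vartheta^k\le\vartheta^k$ and $\|z_k\|_q\le K\vartheta^k$. The same independence now gives \eqref{decay}.

Outside an event of probability at most $KN^{1-q}$, we have $|e_k|\le\vartheta_1^k$ for all $k$. Then $|z_k|+|b_{k,l}|\le K\vartheta_1^k$, and Minkowski's inequality gives
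\[\Big(\sum_k(|x_k^i|^2+|u_k^i|^2)\Big)^{1/2}\le Y_i:=K\Big(1+|\eta_0^i|\,\Xi_0^i+\sum_{j\ge0}\vartheta_1^j|\omega_j^i|\,\Xi^i_{j+1}\Big),\]
where $\Xi^i_j=(\sum_{k\ge j}|Z^i_{k,j}|^2)^{1/2}$ has the law of $\Xi$. By independence, $|\eta_0^i|\Xi_0^i$ and each $|\omega_j^i|\Xi_{j+1}^i$ exceed $t$ with probability at most $Kt^{-\beta}$. A union bound with the thresholds $ct\vartheta_1^{-j/2}$ gives $\PP(Y_i>t)\le Kt^{-\beta}$. Since $\beta<2$,
\[\PP\Big(\sum_iY_i^2>tN^{2/\beta}\Big)\le N\,\E\min\Big\{\frac{Y_1^2}{tN^{2/\beta}},1\Big\}\le Kt^{-\beta/2}.\]
By \eqref{equiv}, this proves \eqref{tail}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume (A1) and $r_1<1<r_2$, and let $\alpha$ be the critical index.

(i) Problem (MF-LQ)$_N$ is pathwise finite for all large $N$. For every $\delta\in(0,1)$,
\[\lim_{N\to\infty}\frac{\log V_N(\delta)}{\log N}=\frac2\alpha-1,\qquad\liminf_{N\to\infty}\frac{V_N(\delta)}{N^{2/\alpha-1}}\ge c\Big(\log\frac1\delta\Big)^{-2/\alpha}.\]

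(ii) Suppose also that $\T_\alpha\nu\le\nu$ for some norm $\nu$, which is the case under (A2). Then
\[\limsup_{N\to\infty}\frac{V_N(\delta)}{N^{2/\alpha-1}}\le K(1-\delta)^{-2/\alpha}.\]
The constants do not depend on $\delta$. The upper bounds are achieved by controls of the form in Theorem \ref{upper}.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower} with $\beta=\alpha$. For $q\in(1,\alpha)$ we have $r_q<1$. Lemma \ref{basic}(iii) then gives a response that decays exponentially in $L^q$, and so $\Xi\in L^q$. Theorem \ref{upper} with $\beta=q$ gives pathwise finiteness and $V_N(\delta)=O(N^{2/q-1})$. Letting $q\uparrow\alpha$ proves (i). For (ii), take the response from Lemma \ref{weak} and $\beta=\alpha$. Under (A2), the norm exists by Lemma \ref{ext}.
\end{proof}

\begin{remark}
In case (ii), the two bounds also have the same order as $\delta\uparrow1$. If instead (A1) holds and $r_2<1$, Theorem \ref{upper} with $q=2$ gives $\E J_N(u)\le K$ for all large $N$.
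\end{remark}

\begin{remark}
If $r_2>1$, the mean-field LQ problem has infinite value. Indeed, run any control of that problem from two independent copies of $\xi$, with the same noise. The expectations cancel, so the difference $y_k$ of the two states solves \eqref{loc}. Lemma \ref{ext} gives $\E\nu(y_k)^2\ge r_2^{2k}\,\E\nu(\xi^1-\xi^2)^2\to\infty$.
\end{remark}

\section{Pathwise finiteness and the first moment threshold}

Uncoupled agents have finite cost as soon as each is stabilized almost surely at an exponential rate. With coupling, one large agent moves the average and so feeds noise to all the others. We show that under (A2)--(A4) no controller can stop this mechanism when $r_1>1$.

\begin{theorem}\label{infinite}
(i) If (A1) holds and $r_1<1$, Problem (MF-LQ)$_N$ is pathwise finite for all large $N$.

(ii) If (A2)--(A4) hold and $r_1>1$, there is $N_0$ with the following property. For $N\ge N_0$ and every $u\in\mathscr U_{ad}$, we have $J_N(u)=\infty$ a.s.\ on the event that $\xi^1,\dots,\xi^N$ are not all equal. In particular, $V_N(\delta)=\infty$ for all large $N$.
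\end{theorem}
\begin{proof}
(i) By Lemma \ref{basic}, $r_q<1$ for some $q>1$, and Theorem \ref{upper} applies.

(ii) By Lemmas \ref{ext} and \ref{affine}, there are a norm $\nu$, an exponent $p\in(\frac12,1)$ and a number $r>1$ such that
\begin{equation}\label{pnorm}
\E\nu(\bA y+\bB v)^p\ge r^p\nu(y)^p\qquad\text{for all }y,v.
\end{equation}
For a family $U=(U^i)_{i\le N}$, write $[U]=(N^{-1}\sum_i|U^i|^p)^{1/p}$.

\emph{Step 1: a measure of size that cannot drop quickly.} Let $\zeta^i_k=(x^i_k,\bar x_k)$, and define $\hat\zeta^i_k$ and $w_k^i$ by \eqref{det} with input $(u^i_k,\bar u_k)$. Then
\[\zeta^i_{k+1}=\hat\zeta_k^i+(w_k^i\omega_k^i,\kappa_k),\qquad\kappa_k=\frac1N\sum_jw_k^j\omega_k^j,\qquad\sigma_k^2:=\E[|\kappa_k|^2|\F_k]=\frac1{N^2}\sum_j|w_k^j|^2.\]
Let $\varrho_j$ and $\varrho$ be the Euclidean distances to $\mathcal V_j$ and $\mathcal V$. In the system \eqref{det},
\begin{equation}\label{obs}
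\varrho_{j+1}(\zeta)\le K\big(|w|+\varrho_j(\hat\zeta)\big),
\end{equation}
because both sides are seminorms in $(\zeta,u,\bar u)$ and the left side vanishes whenever the right side does. Put
\[e_k^i=\big(\E[\varrho(\zeta^i_{k+1})^2|\F_k]\big)^{1/2},\qquad\Phi_k=[e_k].\]
By (A3), $\varrho(\cdot,0)$ and $\varrho(0,\cdot)$ are norms. Expand the square in $e^i_k$ and use \eqref{obs} with $j=2n$. For large $N$ this gives
\begin{equation}\label{size}
\varrho(\zeta_k^i)+\varrho(\hat\zeta^i_k)+|w_k^i|+\sigma_k\le Ke_k^i.
\end{equation}
In particular, $\Phi_0>0$ unless all $\xi^i$ coincide. Also $\Phi_k\le K\max_i(|x_k^i|+|u_k^i|)$. It is therefore enough to prove that $\Phi_k$ is a.s.\ unbounded on $\{\Phi_0>0\}$.

Fix $k$. For nonnegative variables, write $U\prec V$ if $\PP(V<tU|\F_k)\le Kt^a$ for all $t>0$, with $K,a>0$ independent of $N$, $k$, the agent and the control. This relation is transitive and is preserved by sums with boundedly many terms. If the $U^i$ are $\F_k$-measurable and $U^i\prec V^i$ for every $i$, then $[U]\prec[V]$. To see this, give agent $i$ the weight $(U^i)^p$. By Markov's inequality, the agents with $V^i<tU^i$ carry more than half of the weight with conditional probability at most $2Kt^a$.

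Lemma \ref{ball} gives $e_k^i\prec\varrho(\zeta_{k+1}^i)$, and $\varrho_j(\hat\zeta^i_{k'})\prec\varrho_j(\zeta^i_{k'+1})$ for $k'\ge k$. By \eqref{size}, $e_k^i\prec e^i_{k+1}$. Applying \eqref{obs} $2n$ times, with $\varrho_0=0$, gives $e_k^i\prec\sum_{j=1}^{2n}|w_{k+j}^i|$. Hence
\begin{equation}\label{prec}
\Phi_k\prec\Phi_{k+1},\qquad\Phi_k\prec\max_{1\le j\le2n}[w_{k+j}].
\end{equation}
So on $\{\Phi_0>0\}$ all $\Phi_k$ are a.s.\ positive, and for a constant $K_2$,
\begin{equation}\label{loss}
\E\big[(\log^-(\Phi_{k+1}/\Phi_k))^2\,\big|\,\F_k\big]\le K_2^2.
\end{equation}

\emph{Step 2: growth over a block.} We claim that for each $\varepsilon>0$ there is $c_\varepsilon\in(0,1]$ such that, for $T>2n$ and $N\ge N_0(\varepsilon,T)$,
\begin{equation}\label{block}
\PP\Big(\max_{1\le j\le T}\Phi_{k+j}\ge c_\varepsilon r^T\Phi_k\,\Big|\,\F_k\Big)\ge1-\varepsilon.
\end{equation}
After conditioning and scaling, take $k=0$ and $\Phi_0=1$. Put $H=r^T$. We need only consider the event that $\Phi_j\le H$ for all $j\le T$.

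Let $\Lambda\bar x$ be the minimizer of $x\mapsto\varrho(x,\bar x)$. Then $\Lambda$ is linear, and $|x-\Lambda\bar x|\le K\varrho(x,\bar x)$. Let $z_j^i$ and $\hat z_j^i$ be the images of $\zeta_j^i$ and $\hat\zeta_j^i$ under $(x,\bar x)\mapsto x-\Lambda\bar x$. Thus
\[z^i_{j+1}=\hat z_j^i+w_j^i\omega^i_j-\Lambda\kappa_j.\]
If $\Phi_j\le H$, some agent $\iota$ has $e_j^\iota\le H$. For all $i$ and all values of $\omega$,
\begin{equation}\label{common}
\hat z_j^i+w_j^i\omega=\bA z_j^i+\bB(u_j^i-u_j^\iota)+\big(\hat z_j^\iota+w_j^\iota\omega-\bA z_j^\iota\big).
\end{equation}
The last term is an affine function of $\omega$ that does not depend on $i$. By \eqref{size}, its coefficients and $\sigma_j$ are at most $KH$. Choose $H'\ge KH$, independent of $N$, such that $\PP(\Phi_j\le H,\ |\Lambda\kappa_j|>H')\le\varepsilon/(3T)$ for every $j$.

Let $\mathcal G$ be the compact set of deterministic sequences $g=(a_j,b_j)_{j<T}$, with $a_j\in\R^n$ and $b_j\in\R^{n\times d}$ of norm at most $2H'$. Define
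\[W_T^g=\nu^p,\qquad W_j^g(z)=\inf_v\E W^g_{j+1}(\bA z+\bB v+a_j+b_j\omega).\]
The function $\nu^p$ is subadditive. Backward induction, with \eqref{pnorm} and the same noise for both points, gives
\begin{align}
|W_j^g(z)-W_j^{\tilde g}(\tilde z)|&\le K_T\big(|z-\tilde z|^p+|g-\tilde g|^p\big),\label{hold}\\
W_j^g(z)+W_j^g(\tilde z)&\ge r^{p(T-j)}\nu(z-\tilde z)^p.\label{two}
\end{align}
Write $\E_\omega$ for integration over $\omega$ alone, and put
\[\Delta_j=\sup_{g\in\mathcal G,\,|a|\le H'}\Big|\frac1N\sum_i\Big(W_{j+1}^g(\hat z_j^i+a+w_j^i\omega_j^i)-\E_\omega W^g_{j+1}(\hat z_j^i+a+w_j^i\omega)\Big)\Big|.\]
For fixed $(g,a)$, \eqref{hold} and H\"older's inequality bound the conditional variance of this average by
\[K_TN^{-2}\sum_i|w_j^i|^{2p}\le K_TN^{p-1}\sigma_j^{2p}.\]
Since $p<1$, this tends to zero on $\{\Phi_j\le H\}$. By \eqref{hold} and a finite net, $\Delta_j1_{\{\Phi_j\le H\}}\to0$ in probability, uniformly in the control.

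Let $U_j=\inf_{g\in\mathcal G}N^{-1}\sum_iW_j^g(z_j^i)$. Suppose that $\Phi_j\le H$ and $|\Lambda\kappa_j|\le H'$, and take $a=-\Lambda\kappa_j$ in the definition of $\Delta_j$. The function $W^g_{j+1}$ does not depend on $(a_j,b_j)$, so we may choose this entry to be the common term in \eqref{common} shifted by $a$. This gives the first of the inequalities
\[U_{j+1}\ge U_j-\Delta_j,\qquad U_{j+1}\ge c\,r^{p(T-j-1)}[w_j]^p-\Delta_j.\]
For the second, apply \eqref{two} with two independent copies $\omega,\tilde\omega$, and use $\E\nu(w(\omega-\tilde\omega))^p\ge c|w|^p$. Moreover $U_T\le K\Phi_T^p$ by \eqref{size}. Hence, on the event under consideration and up to probability $\varepsilon/3$,
\[K\Phi_T^p\ge c\,r^{pT}\max_{1\le j\le2n}[w_j]^p-\sum_{j<T}\Delta_j,\]
with $c,K$ independent of $T$. By \eqref{prec}, the maximum exceeds a positive number depending only on $\varepsilon$, with probability at least $1-\varepsilon/3$. Taking $N$ large proves \eqref{block}.

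\emph{Step 3: iteration.} Choose $\varepsilon\le\frac12$ with $K_2\sqrt\varepsilon\le\frac14\log r$. Choose $T>2n$ so large that $b=\log(c_\varepsilon r^T)$ satisfies $b/2-\frac T4\log r\ge1$. Let $N\ge N_0(\varepsilon,T)$. From time $k$, stop at the first $\tau\in(k,k+T]$ with $\Phi_\tau\ge e^b\Phi_k$, or at $\tau=k+T$ if there is none. By \eqref{loss}, \eqref{block} and the Cauchy--Schwarz inequality,
\[\E\big[\min\{\log(\Phi_\tau/\Phi_k),b\}\,\big|\,\F_k\big]\ge b/2-K_2T\sqrt\varepsilon\ge1.\]
Repeat this construction from $\tau$. The truncated increments have conditional means at least one and bounded second moments. By the strong law for martingale differences, $\log\Phi_k\to\infty$ a.s.\ along the successive stopping times.
\end{proof}

\section{Examples}

All three examples have scalar noise, as in \cite{SL}. The first gives the exponent in closed form.

\begin{example}
Let $n=m=1$, let $\omega=\pm1$ with equal probabilities, and let the local system be $y_{k+1}=ay_k+(b+\omega_k)v_k$. Take any coupling that satisfies (A1). The functions of $\omega$ orthogonal to $b+\omega$ are the multiples of $1-b\omega$. By duality, with $1/p+1/p'=1$,
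\[r_p=\min_{\theta}\|a+\theta(b+\omega)\|_p=\frac{|a|}{\|b+\omega\|_{p'}}.\]
So Theorem \ref{main} applies when $\sqrt{1+b^2}<|a|<1+|b|$. Then $V_N(\delta)$ has the exact order $N^{1-2/s}$, where $s>2$ solves $\|b+\omega\|_s=|a|$. For $b=2$ and $a=41^{1/4}$, this order is $\sqrt N$.
\end{example}

The second example separates open-loop controls from closed-loop strategies.

\begin{example}\label{gap}
Let $n=2$, $m=1$, $L=\operatorname{diag}(4,8)$ and $\mathbf 1=(1,1)'$. Put
\[v_k^*=\kappa(2^{-k}+4^{-k})^2,\qquad e=\sum_{k\ge0}L^{-k}\mathbf 1v_k^*,\]
where $\kappa>0$ is fixed by $\sum_{k\ge0}2^{-k-1}(v_k^*)^{3/2}=1$. Let $\omega=\pm1$ with equal probabilities, and define the local system by
\[\bA y+\bB v=ev\quad\text{if }\omega=1,\qquad\bA y+\bB v=L(y-\mathbf 1v)\quad\text{if }\omega=-1.\]
Take any coupling that satisfies (A1). We claim that $V_N(\delta)$ has the exact order $N^{1/3}$, and that there is $\varepsilon>0$ such that every closed-loop strategy has $\PP(J_N\le N^{1/3+\varepsilon})\to0$.

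For $p\in[1,2]$ and $0<r\le1$, define a norm by
\[\nu(y)^p=\inf\Big\{\sum_k(2r^p)^{-k-1}|v_k|^p:\ \sum_kL^{-k}\mathbf 1v_k=y\Big\}.\]
It satisfies $2r^p\nu(y)^p=\min_v\{|v|^p+\nu(L(y-\mathbf 1v))^p\}$. Hence $\T_p\nu\le r\nu$ if $\nu(e)\le1$, with equality if $\nu(e)=1$.

Take $p=\frac32$ and $r=1$. The sequence $2^{-k}(v_k^*)^{1/2}$ is a combination of $4^{-k}$ and $8^{-k}$, which is the Lagrange condition. By strict convexity, $v^*$ is the unique minimizer for $y=e$. So $\nu(e)=1$, equation \eqref{bell} holds with $\alpha=\frac32$, and $r_{3/2}=1$. Next take $p=1$. Jensen's inequality gives $\sum_k2^{-k-1}v_k^*<1$, so $\nu(e)\le1$ for some $r<1$, and $r_1<1$. By Corollary \ref{index}, $r_2>1$. Theorem \ref{main} now gives the order $N^{1/3}$.

Let $r_p(\Theta)$ be the rate of the uncontrolled system $y_{k+1}=(\bA_k+\bB_k\Theta)y_k$, and put $L_\Theta=L(I-\mathbf 1\Theta)$. If $L_\Theta$ has spectral radius above $3$, the path $\omega_k\equiv-1$ shows that $r_p(\Theta)>1$ for all $p\in[1,2]$. The remaining gains form a compact set, since the trace and determinant of $L_\Theta$ are affine coordinates for $\Theta$.

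For such a gain, the sequence $v_k=\Theta L_\Theta^ke$ satisfies $\sum_kL^{-k}\mathbf 1v_k=e$, because $L^{-k}L_\Theta^ke\to0$. It obeys a linear recurrence of order two. The sequence $v^*$ does not, since it contains three distinct exponentials. Thus $\sum_k2^{-k-1}|v_k|^{3/2}>1$. By compactness there is $\beta\in(1,\frac32)$ with $\sum_k2^{-k-1}|v_k|^\beta>1$ for all these gains. Starting from $y_0=e$, the numbers $a_0=1$ and $a_T=|e|^{-\beta}\E[|y_T|^\beta;\omega_{T-1}=1]$ satisfy the renewal equation
\[a_T=\sum_{k<T}2^{-k-1}|v_k|^\beta a_{T-k-1}.\]
Hence $\limsup_Ta_T^{1/T}>1$, and so $r_\beta(\Theta)>1$ for every $\Theta$. The closed-loop population is again of the form \eqref{sys}, with zero control matrices. Theorem \ref{lower} and \eqref{equiv} prove the claim for any $0<\varepsilon<2/\beta-4/3$.
\end{example}

The last example shows that (A3) cannot be dropped from Theorem \ref{infinite}, even when the agents are coupled.

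\begin{example}
Let $n=m=1$, let $\omega$ be uniform on $[-\sqrt3,\sqrt3]$, and consider
\[x^i_{k+1}=a(x_k^i-\bar x_k)+u_k^i\omega_k^i,\qquad1<a<\exp\big(-\E\log(1+\omega/2)\big).\]
Conditions (A1), (A2) and (A4) hold, and $r_1=a>1$ by Jensen's inequality. Let $y_0^i=\xi^i$, $y^i_{k+1}=a(1+\omega_k^i/2)y_k^i$ and $u_k^i=ay_k^i/2$. Then $x_k^i=y_k^i-a\bar y_{k-1}$ for $k\ge1$. Each $y^i_k$ decays exponentially a.s., so Problem (MF-LQ)$_N$ is pathwise finite for every $N$.
\end{example}

\section{Perspectives and open problems}

Under the stated assumptions, a large population has two thresholds. At $r_2=1$ the mean-field value becomes infinite, and beyond it the realized cost grows as a power of $N$. Beyond $r_1=1$ the realized cost is itself infinite. The following questions remain open.

(1) Does $N^{1-2/\alpha}V_N(\delta)$ converge under (A2)? When no norm satisfies $\T_\alpha\nu\le\nu$, is the correction in Theorem \ref{main}(i) at most a power of $\log N$?

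(2) We have not determined the order of the cost at $r_2=1$, or finiteness at $r_1=1$. For $r_1>1$, a criterion for finiteness without (A2)--(A4) is also missing.

(3) The weights here are positive definite. With the indefinite weights of \cite{SL}, large excursions contribute with both signs, and \eqref{equiv} is no longer available.

\end{document}
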